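# Sharp efficiency bounds for relative error regression with censored data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a positive lifetime, observed with a covariate under independent right censoring. Simulations have repeatedly suggested that censoring harms relative error regression less than least squares regression. We determine when this holds for the asymptotic variances. Against the usual synthetic data estimator it always holds. When the two estimators are normalized alike, or are both efficient, a relative efficiency $e$ for complete data becomes at least $\min\{e,\,16(1+e^{1/4})^2\}$ under censoring, and this bound is best possible for every $e$. Censoring can therefore lower the efficiency only when it exceeds $272+192\sqrt2\approx543.5$. It never does so for lifetimes that are new better than used in expectation. Among squared errors divided by a power of the lifetime, relative error has the largest exponent for which any such bound exists.

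*Keywords*: Asymptotic relative efficiency. Censored data. Kaplan–Meier integral. Kernel estimate. Relative error regression. Variance inflation.

## 1 Introduction

Let $T>0$ be a lifetime and $X$ a real covariate with density $f$. The best predictor of $T$ under squared error is $m(x)=\mathbb E[T\mid X=x]$. Under the squared relative error $(T-a)^2/T^2$ it is
$$r(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]}.$$
This predictor was studied by Park and Stefanski (1998), and its kernel estimation by Jones *et al.* (2008). Under right censoring one observes independent copies of $(X,Y,\delta)$, where $Y=T\wedge C$, $\delta=\mathbf 1_{\{T\le C\}}$, and $C\geq0$ is independent of $(X,T)$.

Bouhadjera, Ould Saïd and Remita (2019) constructed a kernel estimator of $r$ for such data and gave its asymptotic variance. Their simulations led them to a further conclusion: it withstands censoring better than the estimator of $m$ of Guessoum and Ould Saïd (2008). Bouhadjera and Ould Saïd (2019, 2020) report the same effect for time series and for local linear fits. The evidence in these papers is numerical. We ask whether it reflects a general inequality. *Does censoring always multiply the variance by a smaller factor for relative error than for least squares?*

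The answer is not evident. Relative error discounts the long lifetimes that censoring hides. On the other hand, its score $(t-r)/t^2$ rises until $2r$ and then returns to zero, so it depends strongly on whether a censored lifetime is moderately long or very long.

The variances involved are classical; see Reid (1981), Schick *et al.* (1988) and Akritas (2000). Nemes *et al.* (2020) study their inflation for survival probabilities. Our bounds are in the tradition of Hodges and Lehmann (1956) and Chernoff and Savage (1958), and of Bickel and Lehmann (1975), who compared the precision with which different location parameters can be estimated. We know of no earlier comparison of the two losses that is uniform over lifetime and censoring laws.

Section 2 defines the quantities to be compared, and Section 3 states the results. Section 4 gives examples. Section 5 contains the proofs.

## 2 Definition of the estimators and of the cost of censoring

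Put $\overline G(t)=\mathbb P(C\ge t)$ and let $\overline G_n$ be its Kaplan–Meier estimator. For a kernel $K$ and a bandwidth $h_n$, write $K_i=K((x-X_i)/h_n)$ and $W_i=\delta_iK_i/\overline G_n(Y_i)$. Consider
$$r_n(x)=\frac{\sum W_iY_i^{-1}}{\sum W_iY_i^{-2}},\qquad \hat m_n(x)=\frac{\sum W_iY_i}{\sum K_i},\qquad \tilde m_n(x)=\frac{\sum W_iY_i}{\sum W_i}.$$
Bouhadjera, Ould Saïd and Remita compare $r_n$ with the *synthetic* estimator $\hat m_n$. The *normalized* estimator $\tilde m_n$ is a fairer competitor, since it differs from $r_n$ only in the loss that is minimized.

From now on $x$ is fixed, $F$ is the law of $T$ given $X=x$, and all expectations are conditional on $X=x$. We write $\mathbb E[V;A]$ for $\mathbb E[V\mathbf 1_A]$. It is convenient to allow a general loss $\omega(T)(T-a)^2$, relative error being the case $\omega(t)=t^{-2}$. Set
$$m=\mathbb ET,\qquad s=\mathbb E\,\omega(T),\qquad r=\mathbb E[T\omega(T)]/s,\qquad \psi(t)=(t-r)\omega(t).$$
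Inside expectations $\psi$ stands for $\psi(T)$, so $\mathbb E\psi=0$.

For complete data, the asymptotic variances for $r$ and $m$ are $\mathbb E\psi^2/s^2$ and $\operatorname{Var}T$, up to the common factor $\int K^2/f(x)$. The efficiency relative to least squares is thus
$$e_0=\frac{s^2\operatorname{Var}T}{\mathbb E\psi^2}.$$
Censoring multiplies the asymptotic variances of $r_n$, $\hat m_n$ and $\tilde m_n$ respectively by
$$I_r^{\rm N}=\frac{\mathbb E[\psi^2/\overline G(T)]}{\mathbb E\psi^2},\qquad I_m^{\rm S}=\frac{\mathbb E[T^2/\overline G(T)]-m^2}{\operatorname{Var}T},\qquad I_m^{\rm N}=\frac{\mathbb E[(T-m)^2/\overline G(T)]}{\operatorname{Var}T}.\tag{2.1}$$
The first expression rewrites the variance in Theorem 2 of Bouhadjera, Ould Saïd and Remita (2019). The second comes from Guessoum and Ould Saïd (2008). The third is the first with $\omega=1$.

Let $\nu$ be the measure such that $\nu([0,t))=1/\overline G(t)-1$ whenever $\overline G(t)>0$. If $\overline G(T)>0$ a.s., Fubini's theorem gives, for $\varphi\ge0$,
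$$\mathbb E[\varphi(T)/\overline G(T)]=\mathbb E\varphi(T)+\int\mathbb E[\varphi(T);T>c]\,\nu(dc).\tag{2.2}$$

One may also compute both functionals from the local product-limit estimator of Beran (1981). The relevant variance is then that of a Kaplan–Meier integral, which is the nonparametric information bound (Schick *et al.*, 1988). For a centred score $\varphi$, the corresponding factor is
$$I^{\rm B}(\varphi)=1+\frac1{\mathbb E\varphi^2}\int\mathbb P(T>c)\operatorname{Var}(\varphi\mid T>c)\,\nu(dc).\tag{2.3}$$
For continuous $F$ this is the familiar $\mathbb E[(\varphi-\bar\varphi)^2(T)/\overline G(T)]/\mathbb E\varphi^2$, with $\bar\varphi(t)=\mathbb E[\varphi\mid T>t]$. We write $I_r^{\rm B}$ and $I_m^{\rm B}$ for the scores $\psi$ and $t-m$. The efficiencies under censoring are
$$e^J=e_0\,I_m^J/I_r^J,\qquad J\in\{{\rm N},{\rm B}\}.$$

## 3 Hypotheses and main results

The following hypotheses are in force throughout.

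- **H1.** The weight $\omega$ is positive, convex and nonincreasing on $(0,\infty)$.
- **H2.** The law $F$ is not a point mass, and $\mathbb E[T^2+\omega^2(T)]<\infty$.
- **H3.** $\mathbb E[T^2/\overline G(T)]<\infty$.

### 3.1 Discussion of the hypotheses

1. H1 covers all weights $t^{-p}$ with $p\ge0$. H2 and H3 make the factors (2.1) and (2.3) well defined and finite. They hold for every nondegenerate $F$ carried by a compact subinterval of $(0,\infty)$ on which $\overline G>0$, which is the setting of the kernel papers cited above.
2. Our theorems are inequalities between the quantities (2.1) and (2.3). Conditions on the kernel, the bandwidth and smoothness in $x$ are needed only to interpret these as limiting variances. The proofs use no limit theorem.
3. The parameters $r$ and $m$ differ, and $e_0$ compares the precision with which each is estimated. The inequality $e^J\ge e_0$ says exactly that censoring inflates the variance for $r$ no more than that for $m$.

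### 3.2 Results

We begin with the pair of estimators compared by Bouhadjera, Ould Saïd and Remita. Let $\pi=\mathbb P(C<T)$ be the censoring rate at $x$.

**Theorem 1.** *For all lifetime and censoring laws,*
$$I_m^{\rm S}\ \ge\ I_r^{\rm N}+\frac{r^2}{\operatorname{Var}T}\,\frac{\pi}{1-\pi}.$$

This confirms the reported effect. However, the theorem also applies to $\omega=1$, where it reflects the known excess variability of synthetic responses (see Fan and Gijbels, 1994). Our main result isolates the effect of the loss.

**Theorem 2.** *Let $\omega(t)=t^{-2}$ and $J\in\{{\rm N},{\rm B}\}$. For every $e>0$, the infimum of $e^J$ over all lifetime and censoring laws with $e_0=e$ is*
$$\min\big\{e,\ 16\,(1+e^{1/4})^2\big\}.$$
*In particular, $I_r^J\le I_m^J$ for every censoring law whenever*
$$e_0\le e^*:=(2+2\sqrt2)^4=272+192\sqrt2,$$
*and $e^*$ cannot be replaced by a larger number.*

**Remark 1.** Above $e^*$, the proof gives three-point laws for which $e^J<e_0$ under arbitrarily light censoring. The atoms of $T$ and $C$ in these examples are distinct, so spreading them over short intervals changes $e_0$ and $e^J$ arbitrarily little. The threshold is therefore unchanged if smooth densities are required.

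The threshold disappears under a standard ageing condition. Recall that $F$ is *new better than used in expectation* (NBUE) if $\mathbb E[T-t\mid T>t]\le m$ whenever $\mathbb P(T>t)>0$. This class contains all laws with increasing failure rate.

**Theorem 3.** *Suppose that $t^2\omega(t)$ is nondecreasing and $F$ is NBUE. Then $e^{\rm N}\ge e_0$ and $e^{\rm B}\ge e_0$ for every censoring law. For $\omega(t)=t^{-2}$ and any $\varepsilon>0$, both conclusions can fail if the mean residual life is only bounded by $(1+\varepsilon)m$.*

### 3.3 Confidence intervals

Lengths of asymptotic normal intervals are proportional to standard deviations, and $\sqrt{e^*}=12+8\sqrt2>23$. Hence censoring can widen the interval for $r$ by a larger factor than the interval for $m$ only if the former was more than 23 times shorter to begin with. In that case it remains more than 23 times shorter.

### 3.4 Other weights

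For the information bound, the worst ratio of the two inflation factors can be found for every weight.

**Theorem 4.** *Fix $0<r<\tau\le\infty$ and put*
$$\Gamma=\sup_{r\le t<t'\le\tau,\ t'<\infty}\ \frac{|\psi(t')-\psi(t)|}{(t'-t)\,\omega(t')}\ \in[1,\infty].$$
*Over all censoring laws, and all $F$ with $T\le\tau$ and the given value of $r$,*
$$\sup I_r^{\rm B}/I_m^{\rm B}=\Gamma^2,\qquad \sup I_r^{\rm N}/I_m^{\rm N}\le\Gamma^2.$$
*The second supremum exceeds $1$ if and only if $\Gamma>1$. For relative error,*
$$\Gamma=\max\Big\{1,\ \frac{(\tau-r)^2}{4\tau r}\Big\},$$
*so a loss of efficiency is possible exactly when $\tau>(3+2\sqrt2)\,r$.*

Finally, relative error is a critical case among the power weights.

**Theorem 5.** *Let $\omega(t)=t^{-p}$ and $J\in\{{\rm N},{\rm B}\}$. Let $\Phi_p(e)$ be the infimum of $e^J$ subject to $e_0=e$.*

1. *If $0<p\le1$, then $e^J\ge e_0$ always.*
2. *If $1<p\le2$, then $e^J<e_0$ is possible, but $\Phi_p(e)\ge\min\{e,\,16/(p-1)^2\}$.*
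3. *If $p>2$, then $\Phi_p(e)=0$ for every $e>0$.*

We have not determined $\Phi_p$ exactly for $1<p<2$.

## 4 Numerical study

The values below are computed from the formulas of Section 2, with $\omega(t)=t^{-2}$. No simulation is involved.

**A linear model.** Bouhadjera, Ould Saïd and Remita simulate $T=2x+1+0.2\,\epsilon$ for $x\in[1,4]$, with $\epsilon$ standard normal. Truncate $\epsilon$ to $[-5,5]$ so that H2 holds. Then $r\ge2$, and Theorem 1 gives $I_m^{\rm S}-I_r^{\rm N}\ge100\,\pi/(1-\pi)$. Now let the noise level tend to zero, with $\overline G$ continuous and $0<\overline G(m)<1$. The four factors $I_r^J,I_m^J$ all tend to $1/\overline G(m)$, whereas $I_m^{\rm S}\to\infty$. For small noise, the large gap is thus due to normalization.

**Standard lifetime laws.** Gamma and Weibull laws satisfy H2 when their shape exceeds $4$. They then have increasing failure rate, and Theorem 3 applies. For a lognormal law with log-variance $\sigma^2$, put $\zeta=\exp(\sigma^2)$. Then $e_0=\zeta^3/(\zeta^2+\zeta-1)\le\zeta$, so Theorem 2 excludes any loss of efficiency for $\sigma\le2.5$.

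**A reversal.** Let $T$ take the values $1,2,100$ with probabilities $0.5,\,0.1,\,0.4$, and let $C$ take the values $1.5$ and $200$. Here $r\approx1.055$ and $e_0\approx9.05\times10^4$. Relative error still suffers less than the synthetic estimator, but it suffers more in both of the other comparisons.

| Censoring rate | $I_m^{\rm S}$ | $I_r^{\rm N}$ | $I_m^{\rm N}$ | $I_r^{\rm B}$ | $I_m^{\rm B}$ |
|---|---|---|---|---|---|
| 10% | 1.43 | 1.20 | 1.17 | 1.14 | 1.08 |
| 25% | 2.71 | 1.79 | 1.66 | 1.57 | 1.33 |
| 40% | 7.83 | 4.15 | 3.66 | 3.30 | 2.31 |

## 5 Auxiliary results and proofs

All statements are invariant under a change of time unit and under multiplication of $\omega$ by a constant. We therefore take $r=1$. Put
$$\Lambda^2=\mathbb E\psi^2/\operatorname{Var}T,\qquad\text{so that}\qquad e_0=s^2/\Lambda^2 .$$
The slope of the chord of $\psi$ between $t_0$ and $t$ is
$$D(t_0,t)=\omega(t)+(1-t_0)\,\frac{\omega(t_0)-\omega(t)}{t-t_0}.$$
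By H1,
$$\text{for }t_0\le1,\quad t\mapsto D(t_0,t)\text{ is positive and nonincreasing on }(0,\infty)\setminus\{t_0\}.\tag{5.1}$$
Thus the continuous function $\psi$ is strictly increasing on $(0,1]$. For each $t_0\le1$ it lies below a line of positive slope through $(t_0,\psi(t_0))$. Taking $t_0=1$ shows that $m\ge1$.

We shall also use the identity
$$\frac{\operatorname{Var}V}{\mathbb EV^2}=\min_{\lambda\in\mathbb R}\mathbb E(1-\lambda V)^2,\qquad\text{attained at }\lambda=\frac{\mathbb EV}{\mathbb EV^2}.\tag{5.2}$$

Write $T=Q(U)$, with $U$ uniform on $(0,1)$ and $Q$ the right-continuous quantile function. The *cut* at $q\in(0,1)$ consists of the events $L=\{U\le q\}$ and $A=\{U>q\}$. Subscripts $L$ and $A$ denote conditioning. To a cut we attach
$$c=Q(q),\qquad M=\mathbb E_AT>m,\qquad \mu=\mathbb E_A\psi,\qquad \beta=\frac{\mu}{M-m}.$$
We have $T\le c$ on $L$ and $T\ge c$ on $A$. Every event $\{T>t\}$ with probability in $(0,1)$ coincides a.s. with some $A$. Since $\psi$ is centred and has the sign of $t-1$,
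$$\beta\ge0,\qquad \mathbb E_L\psi=\beta(\mathbb E_LT-m)\le0,\qquad \mu-\mathbb E_L\psi=\beta(M-\mathbb E_LT).\tag{5.3}$$
Moreover $\omega(T)\le\omega(c)$ on $A$ and $\omega(T)\ge\omega(c)$ on $L$. Hence
$$\frac{\mathbb E[\psi^2;A]}{\mathbb E\psi^2}\le\frac{\mathbb E[(T-1)^2;A]}{\mathbb E(T-1)^2}\le\frac{\mathbb E[(T-1)^2;A]}{\operatorname{Var}T}.\tag{5.4}$$

**Proof of Theorem 1.** We have $\mathbb E[T;T>t]\ge m\,\mathbb P(T>t)\ge\mathbb P(T>t)$. Inequality (5.4) also holds for events of probability $0$ or $1$, so for all $t$
$$\frac{\mathbb E[\psi^2;T>t]}{\mathbb E\psi^2}\le\frac{\mathbb E[T^2;T>t]-\mathbb P(T>t)}{\operatorname{Var}T}.$$
Integrating against $\nu$ and using (2.2) gives
$$I_r^{\rm N}\le I_m^{\rm S}-\frac{\mathbb E[1/\overline G(T)]-1}{\operatorname{Var}T}.$$
By Jensen's inequality, $\mathbb E[1/\overline G(T)]\ge1/(1-\pi)$. ∎

The other theorems rest on three lemmas. The second inequality of Lemma 1 adapts to a nonmonotone score the comparison of coefficients of variation under star-shaped maps (Marshall *et al.*, 1967).

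**Lemma 1.** *For every cut, $\mu-\psi(c)\le\beta(M-c)$ and $\operatorname{Var}_L\psi\ge\beta^2\operatorname{Var}_LT$.*

*Proof.* If $T=c$ a.s. on $L$, both are equalities. Otherwise let $t_0\in(0,1]$ solve $\psi(t_0)=\mathbb E_L\psi$. Then $t_0<c$, and the line above $\psi$ through $(t_0,\psi(t_0))$ shows that $\mathbb E_LT\ge t_0$. Thus
$$\beta_L:=\frac{\psi(c)-\mathbb E_L\psi}{c-\mathbb E_LT}\ge D(t_0,c)>0 .$$
For $t\ge c$, (5.1) gives $\psi(t)-\psi(c)\le D(t_0,c)(t-c)$. Hence $\mu-\psi(c)\le\beta_L(M-c)$. By (5.3),
$$\beta(M-\mathbb E_LT)=\beta_L(c-\mathbb E_LT)+\mu-\psi(c).$$
This yields first $\beta\le\beta_L$, and then the first assertion.

For the second, put $V=\psi(c)-\psi(T)$ and $R=c-T$, so that $\mathbb E_LV=\beta_L\mathbb E_LR>0$. Let
$$\ell=\psi(c)-\mathbb E_LV^2/\mathbb E_LV\le\psi(t_0).$$
We claim that, for some $t_1\in[0,t_0]$,
$$\frac{|\psi(t)-\ell|}{\psi(c)-\ell}\ge\frac{|t-t_1|}{c-t_1},\qquad 0<t\le c.\tag{5.5}$$
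If $\ell=\psi(t_1)$ for some $t_1\in(0,t_0]$, this follows from (5.1). Otherwise $\ell\le\psi(0+)$. Letting the base point in (5.1) tend to $0$ then gives $\psi(t)\ge(t/c)\psi(c)+(1-t/c)\ell$, which yields (5.5) with $t_1=0$.

At $t=T$, the left side of (5.5) is $|1-\lambda V|$ with $\lambda=\mathbb E_LV/\mathbb E_LV^2$. The right side is $|1-R/(c-t_1)|$. So (5.2) gives
$$\operatorname{Var}_LV/\mathbb E_LV^2\ge\operatorname{Var}_LR/\mathbb E_LR^2.$$
This is equivalent to $\operatorname{Var}_LV\ge\beta_L^2\operatorname{Var}_LR$, and $\beta_L\ge\beta\geq 0$. ∎

For $0\le q<1$ define
$$a(q)=(1-q)\operatorname{Var}(\psi\mid U>q),\qquad b(q)=(1-q)\operatorname{Var}(T\mid U>q),$$
and put $a(1)=b(1)=0$. These functions are continuous on $[0,1]$, and $a$ vanishes wherever $b$ does. Direct differentiation gives, on $(0,1)$, the right derivatives
$$a'(q)=-(\psi(c)-\mu)^2,\qquad b'(q)=-(M-c)^2.\tag{5.6}$$
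This is a form of the variance identity of Efron and Johnstone (1990). Put
$$\Theta^2=\sup\{a(q)/b(q):b(q)>0\}\ \ge\ a(0)/b(0)=\Lambda^2 .$$

**Lemma 2.** *For $J\in\{{\rm N},{\rm B}\}$ we have $I_r^J\le(\Theta/\Lambda)^2I_m^J$, that is, $e^J\ge s^2/\Theta^2$.*

*Proof.* We may assume $\Theta<\infty$. The case $J={\rm B}$ is immediate from (2.3). For $J={\rm N}$, by (2.2) it suffices to show that every cut satisfies
$$\mathbb E[\psi^2;A]\le\Theta^2\,\mathbb E[(T-m)^2;A].$$
If $\beta\le\Theta$, this follows from $\mathbb E_A\psi^2=\operatorname{Var}_A\psi+\beta^2(M-m)^2$. If $\beta>\Theta$, Lemma 1 and (5.3) give $\mathbb E[\psi^2;L]\ge\Theta^2\mathbb E[(T-m)^2;L]$. Subtract this from $\mathbb E\psi^2\le\Theta^2\operatorname{Var}T$. ∎

**Lemma 3.** *If $\Lambda<k<\Theta$, there is a cut with $1<c<M$ such that*

- (i) $\operatorname{Var}_A\psi>k^2\operatorname{Var}_AT$;
- (ii) $\beta<\Lambda$;
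- (iii) $\mathbb E_L(\mu-\psi)^2<\Lambda^2\,\mathbb E_L(M-T)^2$;
- (iv) $\psi(c)-\mu\ge k(M-c)$.

*Proof.* The function $a-k^2b$ is negative at $0$, zero at $1$ and positive somewhere. Cut at a point $q$ where it is maximal. Then (i) holds. In particular $T$ is not constant on $A$, so $M>c$.

Since $a(q)>\Lambda^2b(q)$, we have $a(0)-a(q)<\Lambda^2(b(0)-b(q))$. Put $\Delta=M-\mathbb E_LT$. By the decomposition of variance and (5.3), this reads
$$\operatorname{Var}_L\psi+(1-q)\beta^2\Delta^2<\Lambda^2\big(\operatorname{Var}_LT+(1-q)\Delta^2\big).$$
Lemma 1 now gives (ii). Adding the inequality $q\beta^2\Delta^2\le q\Lambda^2\Delta^2$ gives (iii).

The right derivative of $a-k^2b$ at $q$ is nonpositive, so $|\psi(c)-\mu|\ge k(M-c)$ by (5.6). Lemma 1 and (ii) give $\mu-\psi(c)<k(M-c)$, and (iv) follows. Finally $\psi(c)>\mu\ge0$, so $c>1$. ∎

All our extremal examples have the following form. The law $F$ has three atoms $t_-<1<t<t'$ and satisfies $\mathbb E\psi=0$. The variable $C$ equals $1$ with probability $1-g$ and $2t'$ with probability $g>0$. For the cut $A=\{T>1\}$, let $a^{\rm B},b^{\rm B}$ be the values of $a,b$, and put $a^{\rm N}=\mathbb E[\psi^2;A]$ and $b^{\rm N}=\mathbb E[(T-m)^2;A]$. Then
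$$e^J=s^2\,\frac{\operatorname{Var}T+(1/g-1)\,b^J}{\mathbb E\psi^2+(1/g-1)\,a^J}.\tag{5.7}$$
As $g$ decreases from $1$ to $0$, this moves from $e_0$ to $s^2b^J/a^J$, strictly monotonically unless the two values are equal.

**Proof of Theorem 2.** Write $z=1/t$ and $Z=1/T$. Then $\psi=z-z^2$ and $s=\mathbb EZ^2=\mathbb EZ$. If $\Theta=\Lambda$, Lemma 2 gives $e^J\ge e_0$. Otherwise, by the same lemma, the lower bound follows once we show that
$$s/k>4(1+e_0^{1/4})\qquad\text{for all }k\in(\Lambda,\Theta).\tag{5.8}$$
Take the cut of Lemma 3, and put $y=1/c$ and $v=1/M$, so that $0<v<y<1$.

*Step 1: the upper part of the cut.* Let $k'=(\psi(c)-\mu)/(M-c)\ge k$. For $t\ge c$,
$$\psi(c)-\psi(t)=yz(1-y-z)(t-c)\le\tfrac14y(1-y)^2(t-c),$$
so $k'\le y(1-y)^2/4$. Also $\mu=\beta(M-m)<k'M$ by (ii). Therefore
$$y(1-y)=\mu+k'(M-c)<2k'M\le\frac{y(1-y)^2}{2v},$$
that is, $y<1-2v$. Consequently, for $t\ge c$,
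$$\psi(t)-\psi(M)-\psi'(M)(t-M)=(t-M)^2v^2z\,(1-2v-z)\ge0 .$$
Averaging over $A$, and then using (iv), we obtain
$$\mu\ge\psi(M)=v(1-v),\qquad k\le vy(1-v-y)\le\tfrac14v(1-v)^2.\tag{5.9}$$

*Step 2: the lower part of the cut.* Define $\theta>0$ and $u=1-v+\theta$ by the equation $\Lambda=vu\theta$. Since $\Lambda<k<vyu$, we have $\theta<y$. Also $u>\theta$, and $u>v$ because $v<1/3$.

Since $\mathbb E_L\psi\le0<\psi(M)\le\mu$, property (iii) implies
$$\mathbb E_L\big[(\psi(M)-\psi)^2-\Lambda^2(M-T)^2\big]<0.\tag{5.10}$$
Now $\psi(M)-\psi(t)=(z-v)(z+v-1)$ and $\Lambda(M-t)=(z-v)u\theta/z$. Factoring the difference of squares gives
$$(\psi(M)-\psi(t))^2-\Lambda^2(M-t)^2=(z-v)(z-u)H(z),$$
where
$$H(z)=\Big(1-\frac vz\Big)\eta(z),\qquad \eta(z)=(z+\theta)^2-uz+\frac{u\theta^2}{z}.$$
The function $\eta$ is convex on $(0,\infty)$, and $0<\eta(\theta)=4\theta^2<2\theta(u+\theta)=\eta(u)$. So $\eta\le\eta(u)$ on $[\theta,u]$ and $\eta\ge\eta(u)$ on $[u,\infty)$. The factor $1-v/z$ is positive and increasing for $z>v$. It follows that $H(u)>0$ and
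$$(z-v)(z-u)H(z)\ge(z-v)(z-u)H(u)\qquad\text{for }z>\max(v,\theta).$$
On $L$ we have $Z\ge y>\max(v,\theta)$. Hence (5.10) gives
$$\mathbb E[(Z-v)(Z-u);L]<0.\tag{5.11}$$

*Step 3: conclusion of the lower bound.* Observe that
$$(z-v)(z-u)=\psi(M)-\psi(t)-\theta(z-v).$$
By (5.9),
$$\mathbb E[\psi(M)-\psi;L]=q\psi(M)+(1-q)\mu\ge v(1-v).$$
Jensen's inequality on $A$ gives $\mathbb E[Z-v;L]\le s-v$. Thus (5.11) implies $v(1-v)<\theta(s-v)$, or equivalently $s\theta^2>\Lambda$. With $\xi=e_0^{1/4}=\sqrt{s/\Lambda}$, this says $\xi\theta>1$. Using (5.9) again,
$$\frac sk=\frac{\xi^2\Lambda}{k}\ge\frac{4\xi^2u\theta}{(1-v)^2}\ge4\xi^2\theta(1+\theta)>4(\xi+1).$$
This proves (5.8).

*Step 4: sharpness.* Now let $\theta>0$ be arbitrary and $\tau>2$. Give the points $1/(1+\theta),\,2,\,\tau$ probabilities proportional to $\alpha,\,\tau^{-3/2},\,1$, where
$$\alpha\,\theta(1+\theta)=\psi(\tau)+\tfrac14\tau^{-3/2}.$$
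Then $\mathbb E\psi=0$. As $\tau\to\infty$, locally uniformly in $\theta$, we have $\tau-m=O(1)$ and
$$s\sim\frac{1+1/\theta}{\tau},\qquad \mathbb E\psi^2\sim\frac{\theta(1+\theta)}{\tau},\qquad \operatorname{Var}T\sim\frac{\tau}{\theta(1+\theta)}.$$
For both values of $J$ we also have $a^J\sim\tau^{-3/2}/16$ and $b^J\sim\tau^{1/2}$. Hence
$$e_0\to\theta^{-4},\qquad s^2b^J/a^J\to16(1+1/\theta)^2.$$
By the intermediate value theorem, for large $\tau$ we can choose $\theta=\theta_\tau\to e^{-1/4}$ so that $e_0=e$ exactly. In (5.7), taking $g=1$ gives $e^J=e$. Letting $g\to0$ and then $\tau\to\infty$ gives $16(1+e^{1/4})^2$.

Finally, $e\le16(1+e^{1/4})^2$ holds exactly when $e^{1/4}\le2+2\sqrt2$. ∎

**Proof of Theorem 3.** Suppose that $\Lambda<k<\Theta$, and take the cut of Lemma 3. The function $t\psi(t)=t^2\omega(t)(1-1/t)$ is nondecreasing on $[1,\infty)$. Therefore
$$\mu\ge c\,\psi(c)\,\mathbb E_A[1/T]\ge c\,\psi(c)/M,$$
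and (iv) gives $k\le\mu/c$. The NBUE property gives $M\le\mathbb E[T\mid T>c]\le c+m$. Thus $\beta=\mu/(M-m)\ge\mu/c\ge k$, contradicting (ii). So $\Theta=\Lambda$, and Lemma 2 applies.

For the last assertion, use the laws of Step 4 with $e>e^*$. Their mean residual life is at most $\tau$, and $\tau/m\to1$. ∎

**Proof of Theorem 4.** For the upper bounds we may assume $\Gamma<\infty$ and $\Theta>\Lambda$. Take $k\in(\Lambda,\Theta)$ and the cut of Lemma 3. Put
$$t_*=1+\mathbb E_A(T-1)^2/\mathbb E_A(T-1),\qquad\text{so that }c\le t_*\le\tau .$$
Since $\omega$ is nonincreasing, $|\psi(T)-\psi(t_*)|\le\Gamma\omega(t_*)|T-t_*|$ on $A$. Equivalently,
$$\Big|1-\frac{\psi(T)}{\psi(t_*)}\Big|\le\Gamma\,\Big|1-\frac{T-1}{t_*-1}\Big| .$$
By (5.2), $\operatorname{Var}_A\psi/\mathbb E_A\psi^2\le\Gamma^2\operatorname{Var}_AT/\mathbb E_A(T-1)^2$. Together with (i) and (5.4), this gives
$$k^2<\Gamma^2\,\frac{\mathbb E_A\psi^2}{\mathbb E_A(T-1)^2}\le\Gamma^2\Lambda^2 .$$
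So $\Theta\le\Gamma\Lambda$, and Lemma 2 gives both upper bounds.

Conversely, fix finite $1<t<t'\le\tau$. For small $\varepsilon$, give $t_-,t,t'$ probabilities proportional to $1,\varepsilon^2,\varepsilon$, with $t_-=1-O(\varepsilon)$ chosen so that $\mathbb E\psi=0$. Then $a^{\rm B}/b^{\rm B}=D(t,t')^2$, and $\Lambda\to\omega(t')$ as $\varepsilon\to0$. By (5.7), $I_r^{\rm B}/I_m^{\rm B}$ comes arbitrarily close to $D(t,t')^2/\omega(t')^2$. By continuity at $t=1$, the supremum of these values is $\Gamma^2$.

If $\Gamma>1$, one of these laws has $a^{\rm B}>\Lambda^2b^{\rm B}$. Since $T$ is constant on $L$, we have $a(0)-a^{\rm B}=\beta^2(b(0)-b^{\rm B})$, whence $\beta<\Lambda$. Also $\mathbb E[\psi^2;L]=\beta^2\mathbb E[(T-m)^2;L]$. It follows that $a^{\rm N}>\Lambda^2b^{\rm N}$, so $e^{\rm N}<e_0$ for $g<1$.

For $\omega(t)=t^{-2}$, put $z=1/t$ and $v=1/t'$. The ratio defining $\Gamma$ is $z|z+v-1|/v$, with $v<z\le1$. When $z+v\ge1$ it is at most $1$, with equality at $z=1$. When $z+v<1$ it is at most $(1-v)^2/(4v)$. Whenever this last value exceeds $1$, we have $v<1/3$, and it is attained at the admissible point $z=(1-v)/2$. It decreases in $v$, so letting $v\downarrow1/\tau$ gives the formula. ∎

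**Proof of Theorem 5.** *Part 1.* For $1\le t<t'$ we always have $D(t,t')\le\omega(t')$, because $\psi(t)\ge(t-1)\omega(t')$. If $p\le1$, then $\psi$ is nondecreasing, so $\Gamma=1$ in Theorem 4.

*Part 2.* If $p>1$ and $\tau=\infty$, fixing $t>1$ and letting $t'\to\infty$ shows that $\Gamma=\infty$. So $e^J<e_0$ is possible.

Now let $1<p\le2$ and $\Lambda<k<\Theta$. Take the cut of Lemma 3 and put $y=1/c$. Jensen's inequality gives $s=\mathbb ET^{1-p}\ge M^{1-p}$ and $\mu\ge(1-y)M^{1-p}$. By (iv) and the concavity of $t^{p-1}$,
$$k(M-c)\le(1-y)M^{1-p}\big((M/c)^{p-1}-1\big)\le s(p-1)\,y(1-y)(M-c).$$
Hence $\Theta\le\max\{\Lambda,\,s(p-1)/4\}$, and Lemma 2 gives the bound.

*Part 3.* Let $p>2$ and $\theta>0$. For large $\tau$, put $\gamma=\theta\tau^{1-p/2}$ and $\varepsilon=\tau^{2-7p/4}$. Give $1-\gamma,\,2,\,\tau$ probabilities proportional to $\alpha,\,\varepsilon,\,1$, with $\alpha$ determined by $\mathbb E\psi=0$. As $\tau\to\infty$, locally uniformly in $\theta$,
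$$\gamma\to0,\qquad \alpha\sim\tau^{-p/2}/\theta,\qquad \alpha^2\gamma^2=o(\varepsilon),\qquad \varepsilon=o(\alpha\gamma^2).$$
Therefore $s\sim\alpha$, $\mathbb E\psi^2\sim\alpha\gamma^2$ and $\operatorname{Var}T\sim\alpha\tau^2$, so that $e_0\to\theta^{-4}$. As in Step 4, we can arrange that $e_0=e$.

For both values of $J$, $a^J$ is at least a positive constant times $\varepsilon$, and $b^J=O((\varepsilon+\alpha^2)\tau^2)$. Since $\alpha\tau=O(\gamma)$,
$$s^2b^J/a^J=O\big(\gamma^2+\alpha^2\gamma^2/\varepsilon\big)\to0 .$$
Letting $g\to0$ in (5.7), and then $\tau\to\infty$, completes the proof. ∎
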